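\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Failure of a quasi-cyclic Jacobi method on an open set]{A Quasi-cyclic Jacobi Method Can Fail on an Open Set of Symmetric Matrices}
\author{Claude}
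\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper shows that the standard Jacobi method for real symmetric matrices need not converge for almost every initial matrix when its pivot strategy is quasi-cyclic. There are absolute constants $n_0\le 112010$ and $T_0$ with the following property. For $n\ge n_0$, every cyclic pivot ordering for matrices of order $n$ can be extended by at most $T_0$ repeated pairs so that the resulting method, in exact arithmetic, fails to converge on a nonempty open set of positive definite matrices. In particular, it fails with positive probability on a Gaussian random matrix. With larger constants, all rotation angles can be kept below any prescribed positive bound, so no fixed lower bound on the cosines excludes the failure. The proof builds, out of Jacobi steps, a feedback loop which keeps the large off-diagonal elements away from the pivot positions. The corresponding question for strategies without repeated pairs is not settled here.
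\end{abstract}

\maketitle

\section{Introduction}

This paper is motivated by a gap between the theory and the practice of the Jacobi eigenvalue method. Convergence proofs need a pivot strategy with a special structure. In computations, any periodic strategy which visits all off-diagonal positions seems to work. A natural explanation would be that the structure matters only for exceptional matrices, and that every such strategy converges outside a set of measure zero. We show that this explanation is false.

Forsythe and Henrici~\cite{FH} proved the global convergence of the row- and column-cyclic methods, assuming that the cosines of the rotation angles stay away from zero. Further cyclic orderings were treated in~\cite{Han,Naz,SS}, and Drma\v{c}~\cite{Drm} found the block version of the cosine condition. Hari and Begovi\'c Kova\v{c}~\cite{HB} proved convergence under the generalized serial strategies; see~\cite{BHc} for complex matrices. They also treated a class of quasi-cyclic strategies, in which a position may be visited several times per sweep. Such strategies go back to Henrici~\cite{Hen} and are used to speed up the method~\cite{Mas,DV}. By \cite[Theorem~4.1]{HB}, one may insert into the column-cyclic ordering, after each column, any steps within the columns already processed. Every sweep still reduces the off-norm by a fixed factor.

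Much less is known for arbitrary strategies. The diagonal elements always converge~\cite{Mas}. All cyclic strategies converge for matrices of order four~\cite{BH4}, although one sweep may then remove an arbitrarily small part of the off-norm~\cite{BHp}. Uniformly random pivots give linear convergence in expectation~\cite{DS}. To our knowledge, no cyclic or quasi-cyclic strategy was known for which the standard method fails on a set of positive measure.

Our aim is to construct such strategies. Below, $\cP_n$ is the set of pairs $(i,i')$ with $1\le i<i'\le n$, $S(A)$ is the off-norm, and $A^{(k)}$ are the iterates of the element-wise Jacobi method in exact arithmetic, with angles in $[-\pi/4,\pi/4]$.

\begin{Theorem}\label{tm:main}
For every $\vartheta\in(0,\pi/4)$ there are integers $n_0$ and $T_0$ with the following property. Let $n\ge n_0$ and let $\cO$ be any ordering of $\cP_n$. Then there are a sequence $\cO'$, obtained by inserting at most $T_0$ pairs into $\cO$, and a nonempty open set $\mathcal U$ of real symmetric positive definite matrices of order $n$, such that for each $A\in\mathcal U$ the quasi-cyclic Jacobi method defined by $\cO'$ satisfies
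\[
S(A^{(k)})\ge(1-\vartheta)S(A)>0,\qquad k\ge0 .
\]
At every step the diagonal elements of the pivot submatrix are distinct, and the rotation angle is smaller than $\vartheta$ in modulus. If $\vartheta>\pi/8$, one can take $n_0\le112010$.
\end{Theorem}

Thus a bounded number of additional rotations per sweep can destroy the convergence of the row-cyclic method, although none of them increases the off-norm. The failure survives all small perturbations of the matrix, so it does not rely on multiple eigenvalues or on ties in the choice of the angle. In particular, a restriction on the inserted steps, such as the one in~\cite{HB}, is needed even if one only asks for convergence almost everywhere.

The examples in~\cite{BHp} already show how large off-diagonal elements can escape the pivots for one sweep. Our task is to make the escape last forever and to make it attracting. This is delicate, because the angles that move the large elements are quotients of quantities which tend to zero. We use two standard ideas of control theory, deadbeat feedback~\cite{AW} and integral action~\cite{FW}, and realize both by Jacobi steps. Related phenomena are Powell's cycling examples for coordinate descent~\cite{Pow} and the failure of the Rayleigh quotient iteration on an open set of nonsymmetric matrices~\cite{BS}. In contrast, coordinate gradient methods with small steps avoid strict saddle points from almost every starting point~\cite{Lee}.

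Section~2 introduces the notation and a reduced model of the Jacobi method. In Section~3 we define the pivot sequence and state the stability of the model. Theorem~\ref{tm:main} is proved in Section~4, and Section~5 gives its consequences for related methods. Section~6 lists open questions. The two longer proofs are in the Appendix.

\section{Basic concepts and notation}

\subsection{Jacobi method and pivot strategies}

A Jacobi step with pivot pair $(i,i')$ replaces $A$ by $A'=U^TAU$. Here $U$ is the rotation in the $(i,i')$ plane through the angle $t$ given by
\[
\tan 2t=\frac{2a_{ii'}}{a_{ii}-a_{i'i'}},\qquad |t|\le\frac\pi4 .
\]
The case $a_{ii}=a_{i'i'}$ will not occur. The off-norm $S(A)=(\sum_{i<i'}a_{ii'}^2)^{1/2}$ satisfies
\begin{equation}\label{loss}
S^2(A')=S^2(A)-a_{ii'}^2 .
\end{equation}
A finite sequence which contains every pair from $\cP_n$ defines, by periodic repetition, a \emph{quasi-cyclic} strategy. One pass through the sequence is a \emph{sweep}. If every pair occurs once, the sequence is an \emph{ordering} and the strategy is \emph{cyclic}.

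\subsection{Cells, cores and registers}\label{sec:cells}

Fix an even integer $K\ge4$ and set
\[
\gamma=\frac{\pi}{2K},\qquad c=\cos\gamma,\qquad s=\sin\gamma,\qquad J=16K(K-1),\qquad p=K(J+8).
\]
The indices $1,\dots,n_0$ will be divided into \emph{cells} $X=0,1,\dots,K$. The cell $X$ consists of two indices, called its \emph{core}, and of a set $\cR_X$ of indices called \emph{registers}. For a symmetric matrix $H$, let $H_{XY}$ be the $2\times2$ block belonging to the cores of $X$ and $Y$. Let $H_{Xr}\in\R^2$ be the part of the column $r$ which lies in the core of $X$.

We identify $\R^2$ with $\C$. Thus $f^Tu$ is the real inner product, while $u^2$ is the complex square. For a symmetric $2\times2$ matrix $B$ let
\[
z(B)=b_{11}-b_{22}+2\ii b_{12}.
\]
Then $z(uu^T)=u^2$, and $B$ is diagonal in the basis $e^{\ii\phi},\ii e^{\ii\phi}$ if and only if $e^{-2\ii\phi}z(B)$ is real. We call this basis the \emph{frame} $\phi$.

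The iterates will be represented as
\begin{equation}\label{repr}
A=Q^THQ .
\end{equation}
Here $Q$ is the identity on the registers, and on the core of $X$ its columns form a frame $\phi_X$. A step with both pivot indices in one core changes $\phi_X$ and leaves $H$ fixed. Any other step leaves $Q$ fixed and rotates $H$ in the plane of two columns of $Q$.

We will work with matrices in which $H_{XX}=a_XI+O(\eps^2)$ and $H_{Xr}=O(\eps)$. The blocks $H_{XY}$, $X\ne Y$, will be nearly of rank one and will carry almost all of the off-norm. The frames will keep turning. A pivot joining two cores will be used only when both frame vectors are almost null vectors of the corresponding block. The registers serve to turn the frames and to keep them in these positions.

\subsection{The reduced model}

A \emph{parameter set} $\pp$ consists of distinct real numbers $a_X$ and $d_r$, one for each cell and each register, and of $2\times2$ matrices $V_{XY}=V_{YX}^T$ of rank one, $X\ne Y$. We consider only parameter sets close to a \emph{reference} set $\pp^*$, in which
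\begin{equation}\label{refV}
a_X=X,\qquad V_{XY}=\sigma v_{XY}v_{YX}^T,\qquad v_{X,X+b}=\ii e^{\ii b\gamma}\quad(1\le b\le K).
\end{equation}
Cell numbers are added modulo $K+1$. The small number $\sigma>0$ and the reference values of $d_r$ are chosen later.

Fix a cell $X$. Define angles $\theta_\ell$ close to $\ell\gamma$ by
\[
V_{X+b,X}\,e^{\ii\theta_b}=0\quad(1\le b\le K),\qquad \theta_{\ell+K}=\theta_\ell+\pi/2\quad(\ell\in\mathbb Z).
\]
The \emph{line} $\ell$ is $\R e^{\ii\theta_\ell}$, with $\ell$ taken modulo $2K$. For $1\le b\le K$, the line $b$ is the \emph{null line} for the cell $X+b$. For $r\in\cR_X$ put $h_r=d_r-a_X$.

\begin{Definition}\label{def:model}
A \emph{state} of the cell $X$ consists of $z\in\C$ and of vectors $u_r,w_{rY}\in\R^2$, where $r\in\cR_X$ and $Y\ne X$. The \emph{reduced model} has three operations, which act on a state and a frame $\phi$. Variables that are not mentioned remain unchanged.
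\begin{itemize}
\item[(i)] \emph{Alignment} replaces $\phi$ by the nearest $\phi'$ for which $e^{-2\ii\phi'}z$ is real.
\item[(ii)] \emph{Projection} of $r$ along a frame vector $f\in\{e^{\ii\phi},\ii e^{\ii\phi}\}$ is given by
\[
u_r'=u_r-(f^Tu_r)f,\qquad z'=z+\frac{(u_r')^2-u_r^2}{h_r},\qquad
w_{rY}'=w_{rY}+\frac{V_{YX}(u_r-u_r')}{h_r}\quad(Y\neq X).
\]
\item[(iii)] A \emph{flush} of $r$ at $Y$ is given by
\[
w_{rY}'=0,\qquad u_r'=u_r+\frac{V_{XY}w_{rY}}{d_r-a_Y},\qquad
w_{rY'}'=w_{rY'}+\frac{V_{Y'Y}w_{rY}}{d_r-a_Y}\quad(Y'\ne X,Y).
\]
\end{itemize}
\end{Definition}

The variables $z$, $u_r$, $w_{rY}$ stand for rescaled versions of $z(H_{XX})$, $H_{Xr}$, $H_{Yr}$. An alignment stands for the Jacobi step inside the core of $X$. A projection stands for the step which joins $r$ to the core index belonging to $f$. A flush stands for the two steps which join $r$ to the core of $Y$. The errors of the model are estimated in Appendix~\ref{app:trap}.

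It follows at once from the definition that alignments and projections preserve
\begin{equation}\label{inv}
\omega=z-\sum_{r\in\cR_X}\frac{u_r^2}{h_r}\qquad\text{and}\qquad y_{rY}=h_rw_{rY}+V_{YX}u_r .
\end{equation}

\section{Construction of the pivot sequence}

Each cell runs a periodic program which consists of $p$ \emph{stages}. In stage $j$ its frame will be close to $\theta_j$, so that registers can be projected onto the lines $j$ and $j+K$. Until Section~\ref{sec:word} we consider one cell $X$.

\subsection{Tracks and pulses}

A \emph{hop} is an ordered pair of lines that are neither equal nor perpendicular. There are $4K(K-1)=J/4$ hops.

\begin{Definition}
A \emph{track} is a $p$-periodic sequence of lines $\ell(j)$ with two properties. If $\ell(j)\ne\ell(j-1)$, then $(\ell(j-1),\ell(j))$ is a hop and $\ell(j)\equiv j\pmod K$. Every hop occurs exactly four times in a period.
\end{Definition}

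Every register $r$ will have a track $\ell_r$. Let $\nu_r(0)=e^{\ii\theta_{\ell_r(0)}}$, with $1\le\ell_r(0)\le2K$, and let $\nu_r(j)$ be the orthogonal projection of $\nu_r(j-1)$ onto the line $\ell_r(j)$. Then
\begin{equation}\label{rho}
\nu_r(j+p)=\rho\,\nu_r(j),\qquad \rho=\rho_X(\pp)=\prod_{\text{hops }(\ell,\ell')}\cos^4(\theta_\ell-\theta_{\ell'})\in(0,1).
\end{equation}
We use \eqref{rho} to define $\nu_r(j)$ for $j<0$. The point of the definition is that \emph{all registers of a cell decay at exactly the same rate, for every parameter set}. The reference value $\rho_*=\rho_X(\pp^*)$ depends only on $K$.

Given real \emph{weights} $m_r$, the \emph{signal} of a set of registers at stage $j$ is $\sum_r m_r\nu_r(j-1)^2$. The \emph{current weight} of $r$ at stage $j$ is $m_r|\nu_r(j-1)|^2$. Prescribing the current weight at one stage determines $m_r$.

The registers are divided into \emph{groups} $j=1,\dots,p$, numbered modulo $p$. The \emph{base line} of the group $j$ is the null line $b=b(j)\in\{1,\dots,K\}$ with $b\equiv j\pmod K$. We write $q_j=e^{2\ii b(j)\gamma}$. The \emph{slot} $l$ of this group consists of the $K$ stages ending with stage $j+lK$. The slots $-3,\dots,J+4$ fill one period.

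A \emph{loop} occupies one slot. It rests on the base line $b$ until the last three stages of the slot, after which its positions, relative to $b$, are
\begin{gather*}
L_0=(0,0,0),\qquad L_1=(0,-1,0),\qquad L_2=(0,K-1,0),\\
L_3=(-2,-2,0),\qquad L_4=(-2,-1,0).
\end{gather*}
Each group consists of a \emph{fixed pulse}, an \emph{adjustable pulse}, three \emph{sensor pairs} and a \emph{memory pair}. A pulse has ten registers, named $(l,\mathrm I)$ and $(l,\mathrm{II})$, $0\le l\le4$. A pair has two registers with the same track. The tracks are given in the following table, where a dot means resting on the base line.
\[
\begin{array}{l|cccccccc}
\text{slot}&-3,-2&-1&0&1&2&3&4,\dots,J+3&J+4\\ \hline
(l,\mathrm I)&\cdot&\cdot&L_l&\cdot&L_1&L_1&W&\cdot\\
(l,\mathrm{II})&\cdot&\cdot&L_l&\cdot&L_1&\cdot&W&L_1\\
\text{sensor pair }0&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&W&\cdot\\
\text{sensor pair }1&\cdot&L_1&\cdot&\cdot&\cdot&\cdot&W&\cdot\\
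\text{sensor pair }2&\cdot&\cdot&\cdot&L_1&\cdot&\cdot&W&\cdot\\
\text{memory pair}&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&W&\cdot
\end{array}
\]
The walk $W$ supplies the missing hops. The loops in any row use each hop at most three times. Hence the missing hops, counted with multiplicity, form a connected directed graph on all $2K$ lines in which in-degrees equal out-degrees. We take for $W$ an Euler circuit of this graph, starting at $b$. It has at most $J$ hops. We perform one hop per slot, at the stage permitted for it, and then rest. The registers $(l,\mathrm I)$ and $(l,\mathrm{II})$ use the same $W$.

\begin{Lemma}\label{tm:pulse}
Let $\theta_\ell=\ell\gamma$, let $1\le j\le p$ and $P\in\C$. A pulse of the group $j$ can be given real weights such that its signal is $P$ at stage $j$ and is zero at all stages not congruent to $j$ modulo $p$. Its current weights have sum zero throughout the slots $1$ and $2$.
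\end{Lemma}

\begin{proof}
Put $\tau=e^{-2\ii\gamma}$ and $c_2=\cos2\gamma$, so that $\tau^2=2c_2\tau-1$. Let a register with current weight one perform $L_l$ in slot $0$. Let $F_l\in\R\times\C$ consist of its current weight after the loop and of its signal at stage $j$ divided by $q_j$. Then
\begin{gather*}
F_0=(1,1),\qquad F_1=(c^4,c^2\tau),\qquad F_2=(s^4,-s^2\tau),\\
F_3=c_2^2\,(c_2^2,\tau^2),\qquad F_4=c_2^2\,(c^4,c^2\tau).
\end{gather*}
We have
\[
F_1-F_2=(c_2,\tau),\qquad F_1-F_0+c_2^{-2}(F_4-F_3)=2s^2(-s^2,\tau).
\]
Since $c_2+s^2\ne0$, the real span of $F_1-F_0$, $F_2-F_0$, $F_4-F_3$ contains $(1,0)$ and $(0,\tau)$. It then also contains $(0,1)$, so it is $\R\times\C$. Hence there are real $\lambda_l$ with
\begin{equation}\label{lam}
\lambda_0+\lambda_1+\lambda_2=0,\qquad \lambda_3+\lambda_4=0,\qquad \sum_l\lambda_lF_l=(0,P/q_j).
\end{equation}
In slot $-3$, give $(l,\mathrm I)$ and $(l,\mathrm{II})$ the current weights $\lambda_l/(1-c^4)$ and $-c^4\lambda_l/(1-c^4)$. Their sum is $\lambda_l$.

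By \eqref{lam}, the signal vanishes from slot $-3$ up to stage $j-1$ and equals $P$ at stage $j$. After that, each of the types I and II has total current weight zero, and its members move together through the slots $1,2,3$. At the end of slot $3$ the registers $(l,\mathrm I)$ and $(l,\mathrm{II})$ have opposite current weights, so they cancel along $W$. After $W$ their current weights are $\pm\rho_*^2\lambda_l/(1-c^4)$. Since $\sum\lambda_l=0$, each type has signal zero in slot $J+4$. Relation \eqref{rho} gives the claim for the other periods.
\end{proof}

\subsection{The stages}

Consider stage $j$, and let $b=b(j)$. To \emph{project onto the line} $\ell$ means to project along $\ii e^{\ii\phi}$ if $\ell\equiv j$, and along $e^{\ii\phi}$ if $\ell\equiv j+K\pmod{2K}$. To \emph{service} a register means to project it onto the line $b$, flush it at $X+b$, and project it onto the line $b$ again.

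Every register is \emph{due} at the last stage of its slot $-3$, at the last stage of its slot $-2$, and whenever it arrives at a null line during $W$. In addition, the sensor pairs $0$ and $1$ are due at the last stage of their slot $0$, and the sensor pair $2$ at the last stage of its slot $1$. A register that is due at stage $j$ has $\ell_r(j)=b$.

\begin{Algorithm}[Stage $j$]\label{alg}\leavevmode
\begin{itemize}
\item[S1.] Align.
\item[S2.] Service the sensor pairs of the group $j$. Project its memory pair onto the line $b$.
\item[S3.] Align.
\item[S4.] Project the first member of the memory pair of the group $j-K$ onto the line $b$.
\item[S5.] Align.
\item[S6.] Project the memory pair and the adjustable pulse of the group $j-K$ onto the line $b$.
\item[S7.] Align.
\item[S8.] Project every register that hops at stage $j$ onto its new line. Project the adjustable pulse of the group $j$ onto the line $b$. Service all registers that are due.
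\end{itemize}
\end{Algorithm}

This is a fixed list of operations, independent of the state. Informally, S1 measures the error of the frame, and S2--S3 cancel it to first order. The memory pair stores the measured error. After $K$ stages, S4--S6 pass it to the adjustable pulse, whose weights then change so as to remove the cause of the error.

\subsection{The reference state}

For $1\le j\le p$ let
\[
g_j=\begin{cases}(1-\rho_*^2)^{-1},& j\in\{1,\,1+K/2\},\\ 0,&\text{otherwise}.\end{cases}
\]
We choose the reference weights in the group $j$ as follows.

By Lemma~\ref{tm:pulse}, the adjustable and the fixed pulse are given the signals
\begin{equation}\label{Pj}
P_j=\ii(1-g_j)q_j\cot\gamma\qquad\text{and}\qquad q_j-P_j
\end{equation}
at stage $j$. The first and second member of the memory pair get the current weights $-1$ and $1$ at stage $j$ if $j+K\le p$. Otherwise they get $-\rho_*^2$ and $\rho_*^2$.

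For the sensors let $Y=X+b(j)$ and
\begin{equation}\label{G}
\kappa_{rY}=\frac{\sigma^2}{h_r(d_r-a_Y)},\qquad G_0=\frac{1-g_j}{s^2},\qquad G_1=-\frac{c^2}{s^2},\qquad G_2=\frac{g_j}{s^2}.
\end{equation}
The members $r_\pm$ of the sensor pair $l$ get $d_{r_\pm}=a_X\pm h$ and the current weights $\pm M\sigma^{-2}$ at stage $j$. Here $h,M>0$ are chosen, independently of $\sigma$, so that
\begin{equation}\label{gain}
M\sigma^{-2}(\kappa_{r_+Y}-\kappa_{r_-Y})=\frac{2M(a_X-a_Y)}{h\,((a_X-a_Y)^2-h^2)}=-G_l .
\end{equation}
Every $h$ on the appropriate side of $|a_X-a_Y|$ admits such an $M$. A sensor pair with $G_l=0$ is omitted, and so is any member of a pulse whose weight is zero.

For the other registers choose $d_r$, independently of $\sigma$, so that $h_r$ has the sign of the weight. All choices can be made so that the numbers $a_X$ and $d_r$ of all cells are distinct. This completes the definition of $\pp^*$. If $m_r^*$ are the weights just chosen, the \emph{reference state} is defined by
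\[
u_r=x_r^*\nu_r(0),\qquad x_r^*=\sqrt{m_r^*h_r},\qquad \omega=0,\qquad y_{rY}=0 .
\]

For parameters and states near the reference ones, write $u_r=x_re^{\ii\psi_r}\nu_r(0)$ with $x_r>0$ and $\psi_r$ small. Then $(\omega,y,\psi,x)$ are local coordinates of the state. Put
\[
Z_j=\sum_{r\in\cR_X}\frac{x_r^2}{h_r}\,\nu_r(j-1)^2,\qquad \mu_j=\im\big(e^{-2\ii\theta_{b(j)}}Z_j\big),\qquad
\xi=(\omega,y,\psi,\mu_1,\dots,\mu_p).
\]
We call $\xi$ the \emph{deviation}. At the reference point the signals of the pairs vanish, so
\begin{equation}\label{Zref}
Z_j^*=q_j\quad(1\le j\le p),\qquad Z_{j+p}^*=\rho_*^2Z_j^*,\qquad \xi=0 .
\end{equation}

\subsection{Stability of the reduced model}

The \emph{period map} $\Phi$ applies the stages $1,\dots,p$, starting from a frame close to $0$. It then divides $u_r$ and $w_{rY}$ by $\rho_X(\pp)$, and $z$ by $\rho_X(\pp)^2$. The result does not depend on the initial frame, because the first operation is an alignment.

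\begin{Lemma}\label{tm:exact}
Near the reference point the following assertions hold.
\begin{itemize}
\item[(i)] If $\xi=0$, then every alignment in stage $j$ gives $\phi=\theta_j$, all $y_{rY}$ remain zero, $w_{rY}=0$ whenever $r$ is flushed at $Y$, and $\Phi$ fixes the state.
\item[(ii)] The map $\Phi$ and all intermediate states and frames depend smoothly on the parameters and the state. For fixed parameters, $\xi$ is a submersion.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Suppose that stage $j$ starts with $\omega=0$, $y=0$ and $u_r=x_r\nu_r(j-1)$. Then $z=Z_j$ is a nonzero real multiple of $e^{2\ii\theta_j}$. Since $\gamma<\pi/4$, S1 gives $\phi=\theta_j$. Every register treated in S2--S6 already lies on the line $b$, so its projection has no effect. Every flushed register lies on the null line for $Y$. Hence $h_rw_{rY}=y_{rY}-V_{YX}u_r=0$, and the flush has no effect either. The hops in S8 give $u_r=x_r\nu_r(j)$ and preserve \eqref{inv}. Induction and \eqref{rho} prove (i).

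(ii) Along the reference orbit every alignment has $z\ne0$ and turns the frame by $\gamma$ or by $0$. This gives smoothness. At the reference point, scale all weights of the adjustable pulse of the group $j$ by a common factor. By Lemma~\ref{tm:pulse} this changes $\mu_j$ and no other component of $\xi$. The rate of change is nonzero by \eqref{Pj}, since $g_j\ne1$. So $\xi$ has full rank.
\end{proof}

Thus, for \emph{every} nearby parameter set, the model has a manifold of fixed points on which the frames are exact. The next result says that this manifold attracts at a rate faster than the decay of the registers.

\begin{Proposition}\label{tm:stab}
For every sufficiently small $\sigma>0$ there are a norm on the space of deviations, a constant $C$ and a neighborhood of the reference parameters and state in which
\[
|\xi'|\le\rho_*^2|\xi|,\qquad |x'-x|\le C|\xi| .
\]
Here $\xi'$ and $x'$ belong to the image of the state under $\Phi$.
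\end{Proposition}

\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{The sequence $\cO_0$}\label{sec:word}

Let $n_0$ be the total number of indices in the $K+1$ cells. A group has at most $28$ registers, so
\begin{equation}\label{n0}
n_0\le(K+1)(2+28p).
\end{equation}
For $K=4$ we have $p=800$, and the bound is $112010$.

A \emph{link pair} consists of two core indices from different cells. There are $L=2K(K+1)$ link pairs, and each cell takes part in $4K$ of them. After stage $j$, the intended positions of the two frame vectors of a cell are the lines $j$ and $j+K$.

We define a pivot sequence $\cO_0$ by reading every operation of the model as the Jacobi steps it stands for. Go through the link pairs in any order. For each link pair, advance each of its two cells by at least one and at most $2K$ stages, until the intended position of the chosen frame vector is the null line for the other cell. Then append the link pair. This uses at most $8K^2\le p$ stages of any cell. Next, advance all cells to the end of stage $p$. Finally, append all pairs of registers, from the same cell or not, in any order.

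The sequence $\cO_0$ contains every pair from $\cP_{n_0}$. Only the pairs of a register and a core index need to be checked. The services in the slots $-3$ and $-2$ are $K$ stages apart, so they join a register to both indices of its own core. The walk $W$ visits every null line, so the register is flushed at every other cell.

\section{Nonconvergence on an open set}

Fix $\sigma$ so small that Proposition~\ref{tm:stab} holds in every cell and
\begin{equation}\label{sigma}
4L\sigma(1+4\sigma)^L<\rho_*^3 .
\end{equation}
Put $\bar\rho=\rho_*^{0.95}$. Let $x$ now collect the numbers $x_r$ of all cells. Choose $\eps_1>0$ so small that the closed ball of radius $\eps_1$ around $(\pp^*,x^*)$ has the following properties. Lemma~\ref{tm:exact} and Proposition~\ref{tm:stab} apply in a neighborhood of it when the deviations are small. On the ball, the numbers $a_X$, $d_r$ are distinct and
\begin{equation}\label{ball}
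|a_X-a_Y|>\tfrac12,\qquad \tfrac12\sigma<\|V_{XY}\|_2<2\sigma,\qquad \bar\rho^{\,1.1}<\rho_X(\pp)<\bar\rho .
\end{equation}

Different cells may decay at slightly different rates, so each cell gets its own scale $\eps_X>0$. From a matrix $H$ we \emph{read off} parameters and states as follows. Let $a_X=\frac12\operatorname{trace}H_{XX}$ and $d_r=H_{rr}$, and let $V_{XY}$ be the best rank-one approximation of $H_{XY}$. The state of the cell $X$ is
\begin{equation}\label{read}
z=\eps_X^{-2}z(H_{XX}),\qquad u_r=\eps_X^{-1}H_{Xr},\qquad w_{rY}=\eps_X^{-1}H_{Yr}\qquad(r\in\cR_X).
\end{equation}
Its deviation is denoted by $\xi_X$, and its angles by $\theta^X_\ell$.

\begin{Definition}\label{def:adm}
A symmetric matrix of order $n_0$ is \emph{$\eps$-admissible} if it has a representation \eqref{repr} and scales $\eps_X\in[\eps^{1.1},\eps]$ such that, for all $X\ne Y$ and all registers $r\ne r'$,
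\begin{gather*}
|(\pp,x)-(\pp^*,x^*)|<\eps_1-\eps,\qquad |\phi_X-\theta_0^X|<\eps,\qquad |\xi_X|<\eps^{1.5},\\
|H_{rr'}|<\eps^2,\qquad \|H_{XY}-V_{XY}\|_2<\eps^{2.5}.
\end{gather*}
\end{Definition}

\begin{Proposition}\label{tm:trap}
Let $\eps>0$ be sufficiently small, let $A$ be $\eps$-admissible, and let $E$ be symmetric with $\|E\|_2\le\eps^4$. Then the Jacobi steps of $\cO_0$ transform $A+E$ into a $\bar\rho\eps$-admissible matrix. All pivot elements are $O(\eps)$, all pivot submatrices have distinct diagonal elements, and all angles are at most $\gamma+O(\eps_1)+O(\eps)$ in modulus. The product of the rotations is $I+O(\eps)$. These bounds are uniform in $A$ and $E$.
\end{Proposition}

\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Choose an even $K\ge4$ with $\gamma<\vartheta$, taking $K=4$ if $\vartheta>\pi/8$. Take $\eps_1$ so small that the angles in Proposition~\ref{tm:trap} are below $\vartheta$ for small $\eps$. Let $n_0$ be as in \eqref{n0} and let $N_0=n_0(n_0-1)/2$. Obtain $\cO'$ from $\cO$ by replacing each pair from $\cP_{n_0}$ with a copy of $\cO_0$. Since $\cO_0$ contains the replaced pair, this amounts to inserting $T_0=N_0(|\cO_0|-1)$ pairs.

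Let $A_\eps^*$ be the matrix of order $n_0$ which has the reference parameters and states, with $Q=I$, $\eps_X=\eps$, $H_{XY}=V_{XY}$ and $H_{rr'}=0$ for $r\ne r'$. For small $\eps$ it is $\eps$-admissible. So are all nearby symmetric matrices, because the displayed inequalities in Definition~\ref{def:adm} are strict. We start the method near
\begin{equation}\label{start}
A_\eps^*\oplus\operatorname{diag}\big(\Lambda,2\Lambda,\dots,(n-n_0)\Lambda\big),
\end{equation}
where $\Lambda$ is large. Call a pair $(i,i')\in\cP_n$, and the corresponding element, \emph{outer} if $i'>n_0$. Let $\eta$ be the Euclidean norm of the outer elements, and put $e_l=\bar\rho^{\,lN_0}\eps$. We claim that after $l$ sweeps:
\begin{itemize}
\item[(a)] the leading block of order $n_0$ is within $e_l^5$ of an $e_l$-admissible matrix;
\item[(b)] $\eta\le e_l^3$;
\item[(c)] $|a_{ii}-(i-n_0)\Lambda|\le1-e_l$ for $i>n_0$.
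\end{itemize}
For $l=0$ this holds in an open neighborhood of \eqref{start}. Assume it for $l$, and follow the next sweep step by step. The implied constants may depend on $n$, but not on $\Lambda$, $\eps$ or $l$.

In a step with an outer pivot the diagonal elements differ by at least $\Lambda/2$, so the angle is $O(\eta/\Lambda)$. The step annihilates one outer element and changes the others by $O(\eta/\Lambda)$. It changes the leading block and the diagonal by $O(\eta^2)$. By Proposition~\ref{tm:trap}, a copy of $\cO_0$ changes the outer elements by $O(e_l\eta)$. Hence $\eta=O(e_l^3)$ during the sweep.

The perturbation of the leading block accumulated before any copy of $\cO_0$ is therefore at most $e_l^5+O(e_l^6)\le e_{l+1}^4$. So Proposition~\ref{tm:trap} does apply to each of the $N_0$ copies in turn. After the last copy the perturbation is $O(e_l^6)\le e_{l+1}^5$. This gives (a) for $l+1$, and (c) follows since those diagonal elements change by $O(e_l^6)$. Each outer element has been annihilated once, so at the end of the sweep
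\[
\eta=O\big((\Lambda^{-1}+e_l)\,e_l^3\big).
\]
This is at most $e_{l+1}^3$ if we first choose $\Lambda$ large and then $\eps$ small. The claim follows.

All pivot elements in that sweep are $O(e_l)$. By \eqref{loss}, the total decrease of $S^2$ over the whole process is $O(\eps^2)$. On the other hand $S(A)>\sigma/2$, by \eqref{ball}. For small $\eps$ we obtain $S(A^{(k)})\ge(1-\vartheta)S(A)$ for all $k$. The assertions on angles and pivot submatrices have been checked for both kinds of steps. Finally, adding a multiple of $I$ changes neither the angles nor the off-norms. Hence a bounded neighborhood of \eqref{start} can be shifted into the positive definite cone.
\end{proof}

\section{Consequences for related methods}

A set with nonempty interior cannot be avoided almost surely by randomizing the matrix.

\begin{Corollary}
Let $n$, $\cO'$ and $\mathcal U$ be as in Theorem~\ref{tm:main}. Under the strategy defined by $\cO'$, in exact arithmetic, the following assertions hold.
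\begin{itemize}
\item[(i)] The Jacobi method fails with positive probability on a matrix from the Gaussian orthogonal ensemble.
\item[(ii)] There is a positive definite $A$ with simple eigenvalues such that the method fails with positive probability on $U^TAU$, where $U$ is a Haar distributed orthogonal matrix.
\item[(iii)] The one-sided Jacobi method for the singular value decomposition, with angles in $[-\pi/4,\pi/4]$ and without column interchanges, fails to orthogonalize the columns on a nonempty open set of nonsingular matrices of order $n$.
\end{itemize}
\end{Corollary}

\begin{proof}
The Gaussian density is positive, which gives (i). The set $\mathcal U$ contains a matrix $A$ with simple eigenvalues, and $U^TAU\in\mathcal U$ for all $U$ near $I$. This gives (ii). The one-sided method on $G$ performs the Jacobi method on $G^TG$, and the set $\{G: G^TG\in\mathcal U\}$ is open and nonempty.
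\end{proof}

The convergence theorems in~\cite{FH,Drm,HB} assume a uniform lower bound on the cosines. The next result shows that no fixed bound suffices for all quasi-cyclic strategies, whatever rule is used to meet it. It covers, in particular, the classes $\mathrm{UBCE}(\varrho)$ of~\cite{HB} for the partition $(1,\dots,1)$.

\begin{Corollary}
Let $0<c_0<1$. For every sufficiently large $n$ there are a quasi-cyclic strategy and a nonempty open set of symmetric matrices of order $n$ with the following property. At every step the pivot submatrix can be diagonalized by an orthogonal $2\times2$ matrix whose diagonal elements are at least $c_0$ in modulus. For every choice of such matrices, the off-norm stays bounded away from zero.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{tm:main} with $\sin\vartheta<c_0<\cos\vartheta$. No pivot submatrix is scalar, so its diagonalizing matrix is unique up to the order and the signs of the columns. The bound $c_0$ admits the standard order and excludes the other one. The signs only change the iterates by similarities with diagonal sign matrices.
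\end{proof}

\section{Conclusion and future work}

For quasi-cyclic strategies, visiting every position in every sweep does not imply convergence of the Jacobi method, even for almost every matrix. This remains so when the sweep contains a convergent ordering as a subsequence and exceeds it by a bounded number of steps.

The result is an existence theorem. The order $n_0$ is large, we give no lower bound for the probability of failure, and we make no claim about floating-point computations. Two questions remain open. The first is whether failure on an open set can occur under a cyclic strategy. Our construction uses the same pivot pair many times in a sweep. The second is whether it can occur for block methods with uniformly bounded cosines when all blocks have order at least two.

\appendix
\section{Proofs of the stability results}

\subsection{Proof of Proposition~\ref{tm:stab}}\label{app:stab}

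We linearize at the reference point, pass to the limit $\sigma\to0$, and show that the limiting system removes every deviation in finitely many periods.

\subsubsection*{The linearized operations}
Let $\pp=\pp^*$, and run the stages $j=1,2,\dots$ without rescaling. Let $u_r^*$ be the current value of $u_r$ on the reference orbit. To first order, write
\[
u_r=u_r^*(1+\alpha_r+\ii\psi_r),\qquad y_{rY}=\sigma x_r^*\chi_{rY},\qquad \phi=j\gamma+\delta .
\]
We call $\delta$ the \emph{frame error}. By \eqref{inv}, the variation of $z$ is
\begin{equation}\label{zdot}
\dot z=\omega+2\sum_r\frac{(u_r^*)^2}{h_r}(\alpha_r+\ii\psi_r).
\end{equation}
An alignment in stage $j$ gives
\begin{equation}\label{linD}
2\delta=\im(\dot z/Z_j^*).
\end{equation}
A projection from the line $\ell$ onto the line $\ell'$ preserves $\omega$ and $\chi$, and gives
\begin{equation}\label{linP}
\alpha_r'=\alpha_r-\tan\big((\ell-\ell')\gamma\big)(\psi_r-\delta),\qquad \psi_r'=\delta .
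\end{equation}

At a flush at $Y=X+b$ we have $u_r^*=x_r^*\beta e^{\ii b\gamma}$, where $\beta\ne0$ is real and independent of $\sigma$. Relations \eqref{refV} and \eqref{inv} give $h_rw_{rY}=\sigma x_r^*(\chi_{rY}-\beta\psi_rv_{YX})$. Hence the flush preserves $\alpha_r$ and gives
\begin{equation}\label{linF}
\begin{gathered}
\psi_r'-\psi_r=\kappa_{rY}\big(\beta^{-1}v_{YX}^T\chi_{rY}-\psi_r\big),\qquad \chi_{rY}'=\beta\psi_r'v_{YX},\\
\omega'-\omega=-2\ii\frac{(u_r^*)^2}{h_r}(\psi_r'-\psi_r),
\end{gathered}
\end{equation}
with $\kappa_{rY}$ given by the formula in \eqref{G}. The other vectors $\chi_{rY'}$ change by $O(\sigma)$ times a linear function of $\chi_{rY}$ and $\psi_r$.

\subsubsection*{The limit $\sigma\to0$}
The two members of a sensor pair undergo the same operations in the same frames, and we treat them together. For each such pair replace $\alpha_{r_-},\psi_{r_-}$ by
\[
\hat\alpha=\sigma^{-2}(\alpha_{r_+}-\alpha_{r_-}),\qquad \hat\psi=\sigma^{-2}(\psi_{r_+}-\psi_{r_-}).
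\]
The pair contributes to \eqref{zdot} a multiple of $\hat\alpha+\ii\hat\psi$, with a coefficient independent of $\sigma$. All other weights are independent of $\sigma$, and $\kappa_{rY}$ is a constant times $\sigma^2$. Therefore, in the new variables, the matrices of all operations \eqref{linD}--\eqref{linF} have limits as $\sigma\to0$. In particular, the derivative $\mathcal L_\sigma$ of $\Phi$ tends to a matrix $\mathcal L_0$.

In the limiting system, a service at $Y$ with frame error $\delta$ sets $\psi_r=\delta$ and $\chi_{rY}=\beta\delta v_{YX}$. It preserves $\alpha_r$ and the other $\chi_{rY'}$. For a sensor pair it also sets $\hat\psi=0$ and preserves $\hat\alpha$.

Only services of sensor pairs change $\omega$. By \eqref{linF}, the change is a multiple of $\beta'\delta'/\beta-\delta$, where $\beta'$ and $\delta'$ belong to the previous service of the pair at the same $Y$. For the sensor pair $l$ of the group $j$, serviced on its base line, \eqref{gain} gives
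\begin{equation}\label{kick}
\omega'-\omega=2\ii G_lZ_j^*\Big(\frac{\beta}{\beta_j}\Big)^2\Big(\frac{\beta'}{\beta}\delta'-\delta\Big).
\end{equation}
Here $\beta_j$ is the value of $\beta$ at stage $j$. By \eqref{rho} and \eqref{Zref}, this holds for every representative $j$ of the group number. We extend $g_j$ periodically.

\subsubsection*{Solutions of the limiting system}
Consider any solution of the limiting system. Each assertion below holds from some stage on, and we discard the earlier stages. Let $\delta_j$ be the frame error after S1 in stage $j$.

\smallskip
\emph{Step 1: the frame errors after S3 and S7 are zero.}
At every alignment each sensor pair has $\hat\psi=0$, since every flush is followed by a projection. The members of a memory pair have equal $\psi_r$, except between S4 and S6. Since the members of a pair have opposite weights, S2 changes $\dot z$ only through $\omega$.

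The previous services at $X+b(j)$ of the sensor pairs of the group $j$ all took place in S8 of stage $j-2K$, with one frame error $\delta'$. The quotients $\beta'/\beta$ for the pairs $0,1,2$ are $1,c^{-2},1$. By \eqref{G},
\[
G_0+c^{-2}G_1+G_2=0,\qquad G_0+G_1+G_2=1 .
\]
So \eqref{kick} shows that S2 changes $\omega$ and $\dot z$ by $-2\ii Z_j^*\delta_j$. By \eqref{linD}, the frame error after S3 is zero.

The steps S4--S6 change no $\alpha_r$. The members of the memory pair of the group $j-K$ have equal $\psi_r$ before S4 and after S6. The members of its adjustable pulse also have a common $\psi_r$ at both times, because they were projected together in S8 of stage $j-K$. They lie on one line and their current weights have sum zero, by Lemma~\ref{tm:pulse}. Thus $\dot z$ is the same at S7 as at S3, and Step~1 follows.

\smallskip
\emph{Step 2: the changes of $\omega$.}
By Step~1, all services in S8 have frame error zero. Hence $\omega$ changes only in S2 and at the next service of each sensor pair treated there. For the pairs $0$ and $1$ this is in stage $j$. For the pair $2$ it is in stage $j+K$, where $\beta=c^2\beta_j$. By \eqref{kick}, the total change caused by $\delta_j$ is
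\begin{equation}\label{domega}
-2\ii Z_j^*\delta_j\,(1-G_0-G_1-c^2G_2)=-2\ii g_jZ_j^*\delta_j .
\end{equation}
Each part of this change is a real multiple of $\ii Z_j^*$. If $g_j=0$, the pair $2$ is absent and the parts cancel within stage $j$.

\smallskip
\emph{Step 3: the changes of the weights.}
For the current values of $\alpha_r$ put
\[
\dot\mu_j=\im\Big(\frac{2}{Z_j^*}\sum_rm_r^*\,\nu_r(j-1)^2\alpha_r\Big),
\]
where the sensor pairs enter through $\hat\alpha$. This linear form is $p$-periodic in $j$. For $1\le j\le p$ it is the differential of $\mu_j$.

In S4 of stage $j+K$, the first member of the memory pair of the group $j$ changes $\psi_r$ from $\delta_j$ to $0$. Its current weight is $-|Z_{j+K}^*|$, so $\dot z$ changes by $2\ii Z^*_{j+K}\delta_j$. Hence S5 gives the frame error $\delta_j$, and S6 sets $\psi_r=\delta_j$ for the whole adjustable pulse of the group $j$.

The next operation on this pulse is the common hop from $b$ to $b-1$ in slot $2$, with frame error zero. By \eqref{linP}, it decreases all its $\alpha_r$ by $\delta_j\tan\gamma$. By Lemma~\ref{tm:pulse} and \eqref{Pj}, this changes $\dot\mu_j$ by
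\begin{equation}\label{dmu}
-2(1-g_j)\delta_j
\end{equation}
and leaves the other $p-1$ forms unchanged.

At every other hop of a member of a pulse we have $\psi_r=\delta=0$. A hop of a pair changes the $\alpha_r$ of both members equally, which does not affect the forms. So \eqref{dmu} accounts for all their changes. We also see that the terms with $\psi_r$ in \eqref{zdot} cancel at every S1. Therefore, at S1 of stage $j$,
\begin{equation}\label{err}
2\delta_j=\zeta_j+\dot\mu_j,\qquad \zeta_j=\im(\omega/Z_j^*).
\end{equation}

\smallskip
\emph{Step 4: all errors vanish.}
From now on $\zeta_j$ and $\dot\mu_j$ denote the values at S1 of stage $j$. Let $g_j\ne0$. Since $q_{1+K/2}=\ii q_1$, the changes \eqref{domega} caused by the other group with $g\neq0$ are real multiples of $Z_j^*$. They do not affect $\zeta_{j+p}$. Put $\lambda_j=\zeta_j-2g_j\delta_j$. Relations \eqref{domega}--\eqref{err} give
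\[
\zeta_{j+p}=\rho_*^{-2}\lambda_j,\qquad \dot\mu_{j+p}=-\lambda_j,\qquad
\lambda_{j+p}=\big(\rho_*^{-2}-g_j(\rho_*^{-2}-1)\big)\lambda_j=0 .
\]
Thus $\zeta_j$, $\dot\mu_j$ and $\delta_j$ eventually vanish in both groups with $g_j\ne0$. These groups measure two orthogonal components of $\omega$, so eventually $\omega=0$ at the start of every stage.

For $g_j=0$ we then have $2\delta_j=\dot\mu_j$, and \eqref{dmu} gives $\dot\mu_{j+p}=0$. Hence all frame errors eventually vanish. Every register is serviced at every $Y$ in each period, so all $\psi_r$, $\hat\psi$ and $\chi_{rY}$ eventually vanish as well.

\subsubsection*{Completion of the proof}
Let $\mathcal E$ be the subspace on which $\omega$, $\chi$, $\psi$, $\hat\psi$ and all the forms $\dot\mu_j$ vanish. In our variables it does not depend on $\sigma$. For $\sigma>0$ it is the tangent space of the manifold $\xi=0$. By Lemma~\ref{tm:exact}, $\mathcal L_\sigma$ is the identity on $\mathcal E$, and so is $\mathcal L_0$.

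We have shown that every orbit of $\mathcal L_0$ enters $\mathcal E$. Hence the map induced by $\mathcal L_0$ on the quotient by $\mathcal E$ is nilpotent. For small $\sigma$, the map induced by $\mathcal L_\sigma$ therefore has spectral radius below $\rho_*^2$.

Fix such a $\sigma$. Identify the quotient with the space of deviations by the differential of $\xi$, and choose a norm in which the induced map has norm below $\rho_*^2$. Complete $\xi$ to local coordinates $(\xi,\tilde\xi)$ of the state, depending smoothly on $\pp$. By continuity, $\|\partial\xi'/\partial\xi\|\le\rho_*^2$ near the reference point. By Lemma~\ref{tm:exact}, $\Phi$ fixes $(0,\tilde\xi)$ for all nearby $\tilde\xi$ and $\pp$. Both inequalities now follow from the mean value inequality on the segment from $(0,\tilde\xi)$ to $(\xi,\tilde\xi)$. \qed

\subsection{Proof of Proposition~\ref{tm:trap}}\label{app:trap}

We keep the parameters $\pp$ and the scales $\eps_X$ of $A$ fixed until the end of $\cO_0$. In each cell we run the model from the state of $A$, and compare it with the Jacobi method on $A+E$. All implied constants are uniform on the ball of radius $\eps_1$.

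Let $n_{XY}$ be a unit vector with $V_{YX}n_{XY}=0$, and put $\Delta_{XY}=n_{XY}^TH_{XY}n_{YX}$. We prove by induction over the finitely many operations that
\begin{itemize}
\item[(I)] $H_{XX}=a_XI+O(\eps^2)$, $H_{XY}=V_{XY}+O(\eps^2)$, $H_{rr}=d_r+O(\eps^2)$, and $H_{rr'}=O(\eps^2)$ for $r\ne r'$;
\item[(II)] the states \eqref{read} and the frames differ from those of the model by $O(\eps^{1.8})$;
\item[(III)] $\Delta_{XY}=O(\eps^{2.5})$.
\end{itemize}
Since $\eps_X\ge\eps^{1.1}$, errors of size
\begin{equation}\label{tol}
O(\eps^4)\ \text{ in the blocks }H_{XX},\qquad O(\eps^3)\ \text{ in the core--register elements}
\end{equation}
change the states by $O(\eps^{1.8})$. So (I)--(III) hold at the start, with $|\Delta_{XY}|\le\eps^{2.5}+\eps^4$. The operations of the model are locally Lipschitz. To preserve (II), it is therefore enough that each operation agrees with the model up to \eqref{tol}. Link pairs and pairs of registers count as the identity in the model.

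By Lemma~\ref{tm:exact}(ii), the initial state of a cell is within $O(\eps^{1.5})$ of a state with the same parameters and $\xi=0$. Lemma~\ref{tm:exact}(i) and (II) then imply, for $r\in\cR_X$,
\begin{equation}\label{cons}
\begin{gathered}
\phi_X=\theta^X_j+O(\eps^{1.5})\ \text{ after each alignment in stage }j,\\
n_{YX}^TH_{Yr}=O(\eps^{2.5})\ \text{ always},\qquad H_{Yr}=O(\eps^{2.5})\ \text{ at a flush at }Y .
\end{gathered}
\end{equation}
For the second relation we used $h_rw_{rY}=y_{rY}-V_{YX}u_r$ and $n_{YX}^TV_{YX}=0$. All core--register elements are $O(\eps)$.

Consider a step in the plane of the columns $f,f'$ of $Q$ which is not an alignment. Let $\varpi=f^THf'$ be its pivot element and $t$ its angle. It adds $\varpi\tan t$ to $f^THf$ and subtracts it from $f'^THf'$. For any other column $e$ of $Q$,
\begin{equation}\label{rot}
e^TH'f=\cos t\;e^THf+\sin t\;e^THf',\qquad e^TH'f'=\cos t\;e^THf'-\sin t\;e^THf .
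\end{equation}
We now go through the five kinds of operations.

\smallskip
\emph{Alignment.} The matrix $H$ does not change, and the new frame is given exactly by the rule of the model.

\smallskip
\emph{Projection of $r\in\cR_X$ along $f$.} Here $\varpi=f^TH_{Xr}=O(\eps)$ and $t=-\varpi/h_r+O(\eps^3)$. Put $\bar u=H_{Xr}-\varpi f$. From \eqref{rot} and (I) we get
\begin{gather*}
H_{XX}'=H_{XX}+h_r^{-1}\big(\bar u\bar u^T-H_{Xr}H_{Xr}^T\big)+O(\eps^4),\\
H_{Xr}'=\bar u+O(\eps^3),\qquad H_{Yr}'=H_{Yr}+h_r^{-1}\varpi V_{YX}f+O(\eps^3).
\end{gather*}
The other core--register elements change by $O(\eps^3)$. This is the projection of the model, up to \eqref{tol}. The quantities in (I) change by $O(\eps^2)$. By \eqref{cons},
\[
(H_{XY}'-H_{XY})n_{YX}=f\,\big(\sin t\;H_{Yr}^Tn_{YX}+(\cos t-1)f^TH_{XY}n_{YX}\big)=O(\eps^{3.5}),
\]
so $\Delta_{XY}$ changes by $O(\eps^{3.5})$.

\smallskip
\emph{Flush of $r$ at $Y$.} By \eqref{cons}, both angles are $O(\eps^{2.5})$. For the two frame vectors $f$ of $Y$ they equal $-f^TH_{Yr}/(d_r-a_Y)+O(\eps^{4.5})$. Adding the two contributions in \eqref{rot} gives
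\[
H_{Yr}'=O(\eps^{4.5}),\qquad H_{Y'r}'=H_{Y'r}+\frac{V_{Y'Y}H_{Yr}}{d_r-a_Y}+O(\eps^{4.5})\quad(Y'\ne Y).
\]
The block $H_{YY}$ changes by $O(\eps^5)$, and the other diagonal core blocks do not change. All remaining elements change by $O(\eps^{3.5})$. This is the flush of the model, up to \eqref{tol}.

\smallskip
\emph{Link pair of $X$ and $Y$.} By the definition of $\cO_0$ and by \eqref{cons}, the two frame vectors are $f=\pm n_{XY}+O(\eps^{1.5})$ and $f'=\pm n_{YX}+O(\eps^{1.5})$. Therefore
\begin{equation}\label{link}
H_{XY}f'=O(\eps^{1.5}),\qquad H_{YX}f=O(\eps^{1.5}),\qquad \varpi=\pm\Delta_{XY}+O(\eps^3).
\end{equation}
Note that the two frame errors enter $f^TV_{XY}f'$ only through their product. By \eqref{ball}, $|t|\le2|\Delta_{XY}|+O(\eps^3)=O(\eps^{2.5})$.

Relations \eqref{rot} and \eqref{link} show that $H_{XX}$ and $H_{YY}$ change by $O(\eps^4)$. The core--register elements change by $O(\eps^{3.5})$, and the off-diagonal core blocks by $O(\eps^{2.5})$. So (I) and (II) are preserved. The last relation in \eqref{link}, applied after the step, gives $\Delta_{XY}'=O(\eps^3)$. By \eqref{rot} and \eqref{ball}, every other $\Delta$ changes by at most
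\begin{equation}\label{GS}
4\sigma|\Delta_{XY}|+O(\eps^3).
\end{equation}
Thus (III) is preserved.

\smallskip
\emph{Pair of registers.} The angle is $O(\eps^2)$. The core blocks do not change, and the core--register elements change by $O(\eps^3)$. Apart from the annihilated pivot, the elements $H_{rr'}$ and $H_{rr}$ change by $O(\eps^4)$.

\smallskip
This completes the induction. It remains to check Definition~\ref{def:adm} at the end of $\cO_0$, with $\eps'=\bar\rho\eps$ and $\eps_X'=\rho_X(\pp)\eps_X$. By \eqref{ball}, $\eps_X'\in[(\eps')^{1.1},\eps']$.

By (I), the new parameters differ from $\pp$ by $O(\eps^2)$. By (II), the new states differ from the images under $\Phi$ by $O(\eps^{1.8})$. Proposition~\ref{tm:stab} gives
\[
|\xi_X'|\le\rho_*^2\eps^{1.5}+O(\eps^{1.8})<(\eps')^{1.5},\qquad |(\pp',x')-(\pp,x)|=O(\eps^{1.5})<\eps-\eps'
\]
for small $\eps$. Since $4K$ divides $p$, we have $\theta^X_p\equiv\theta^X_0\pmod{2\pi}$. Hence the new frames, reduced modulo $2\pi$, are within $O(\eps^{1.5})<\eps'$ of the new $\theta_0^X$. The sequence $\cO_0$ ends with all pairs of registers, so finally $H_{rr'}=O(\eps^4)$ for $r\ne r'$.

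By \eqref{GS}, all $|\Delta_{XY}|$ stay below $(1+4\sigma)^L\eps^{2.5}+O(\eps^3)$. Each of them is reset to $O(\eps^3)$ at least once. Using \eqref{GS} again, together with \eqref{sigma}, we find that at the end
\[
|\Delta_{XY}|\le\rho_*^3\eps^{2.5}+O(\eps^3).
\]
In the bases $(n_{XY},\ii n_{XY})$ and $(n_{YX},\ii n_{YX})$, the block $H_{XY}$ has the diagonal elements $\Delta_{XY}$ and $\pm\|V_{XY}\|_2+O(\eps^2)$, and off-diagonal elements $O(\eps^2)$. Its smaller singular value is therefore at most $|\Delta_{XY}|+O(\eps^4)<(\eps')^{2.5}$. So the new matrix is $\eps'$-admissible.

All pivot elements met above are $O(\eps)$. Outside the alignments, the angles are $O(\eps)$, and the diagonal elements of the pivot submatrix are distinct by (I). At an alignment $z\ne0$, and by \eqref{cons} the angle is either $O(\eps)$ or $\theta^X_j-\theta^X_{j-1}+O(\eps)=\gamma+O(\eps_1)+O(\eps)$. It is below $\pi/4$ in modulus, so the diagonal elements are distinct there too. Finally, the rotations applied to $H$ have product $I+O(\eps)$, and the final $Q$ differs from the initial one by $O(\eps)$. Hence the product of all Jacobi rotations is $I+O(\eps)$. \qed

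\begin{thebibliography}{99}

\bibitem{AW}
K.~J. \AA str\"om, B. Wittenmark:
\emph{Computer-Controlled Systems: Theory and Design}.
3rd ed., Prentice Hall, 1997.

\bibitem{BS}
S. Batterson, J. Smillie:
\emph{Rayleigh quotient iteration for nonsymmetric matrices}.
Math. Comp. 55 (1990) 169--178.

\bibitem{BHp}
E. Begovi\'c Kova\v{c}, V. Hari:
\emph{On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies}.
arXiv:1701.02334.

\bibitem{BH4}
E. Begovi\'c Kova\v{c}, V. Hari:
\emph{Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy}.
arXiv:1701.02387.

\bibitem{BHc}
E. Begovi\'c Kova\v{c}, V. Hari:
\emph{Convergence of the complex block Jacobi methods under the generalized serial pivot strategies}.
arXiv:2401.00533.

\bibitem{DS}
I. Detherage, R. Shah:
\emph{Matrix factorizations with uniformly random pivoting}.
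arXiv:2505.02023.

\bibitem{Drm}
Z. Drma\v{c}:
\emph{A global convergence proof for cyclic Jacobi methods with block rotations}.
SIAM J. Matrix Anal. Appl. 31 (2009) 1329--1350.

\bibitem{DV}
Z. Drma\v{c}, K. Veseli\'c:
\emph{New fast and accurate Jacobi SVD algorithm II}.
SIAM J. Matrix Anal. Appl. 29 (2008) 1343--1362.

\bibitem{FH}
G.~E. Forsythe, P. Henrici:
\emph{The cyclic Jacobi method for computing the principal values of a complex matrix}.
Trans. Amer. Math. Soc. 94 (1960) 1--23.

\bibitem{FW}
B.~A. Francis, W.~M. Wonham:
\emph{The internal model principle of control theory}.
Automatica 12 (1976) 457--465.

\bibitem{Han}
E.~R. Hansen:
\emph{On cyclic Jacobi methods}.
J. Soc. Indust. Appl. Math. 11 (1963) 448--459.

\bibitem{HB}
V. Hari, E. Begovi\'c Kova\v{c}:
\emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}.
Electron. Trans. Numer. Anal. 46 (2017) 107--147; arXiv:1604.05825.

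\bibitem{Hen}
P. Henrici:
\emph{On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices}.
J. Soc. Indust. Appl. Math. 6 (1958) 144--162.

\bibitem{Lee}
J.~D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.~I. Jordan, B. Recht:
\emph{First-order methods almost always avoid saddle points}.
arXiv:1710.07406.

\bibitem{Mas}
W.~F. Mascarenhas:
\emph{On the convergence of the Jacobi method for arbitrary orderings}.
SIAM J. Matrix Anal. Appl. 16 (1995) 1197--1209.

\bibitem{Naz}
L. Nazareth:
\emph{On the convergence of the cyclic Jacobi method}.
Linear Algebra Appl. 12 (1975) 151--164.

\bibitem{Pow}
M.~J.~D. Powell:
\emph{On search directions for minimization algorithms}.
Math. Programming 4 (1973) 193--201.

\bibitem{SS}
G. Shroff, R. Schreiber:
\emph{On the convergence of the cyclic Jacobi method for parallel block orderings}.
SIAM J. Matrix Anal. Appl. 10 (1989) 326--346.

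\end{thebibliography}
\end{document}
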